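\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{microtype,booktabs,array,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\setlist{nosep,leftmargin=1.7em}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bits}{\{0,1\}}
\newcommand{\None}{\operatorname{None}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\newcommand{\refentry}{\par\noindent\hangindent=1.5em\hangafter=1\relax}

\title{\textbf{The Storage--Read Curve by Counting Cell Patterns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact deterministic learner that answers every conjunction of $N$ acquired
facts with $r$ bit reads, $1\le r\le N$, needs storage of order $r2^{N/r}$.
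Wu (2026) determined this curve within a factor $2\mathrm e$, together with
exact endpoints for one-read queries and for one-bit, order-independent
updates. We give a short, self-contained proof of the whole theorem with the
same constants. It rests on one observation: if each request is run on a state
holding exactly the requested facts, then at most $2^k$ of these runs stay
inside any $k$ cells. Taking all cells gives the capacity bound, taking one
cell gives the one-read endpoint, and taking a random set of cells gives the
curve. The one-bit endpoint is read off the neighbors of a single state. The
theorem's binomial inequality, on which nothing else now depends, follows from
a parity count. The original lemmas on decision-tree polynomials, answer
carriers, and cube rigidity are not used.
\end{abstract}

\section{The cost of a compound request, by counting}
\label{sec:intro}

The result reproved here is the central theorem of Wu (2026, Theorem~3.1). A
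learner receives some of $N$ independent facts, one at a time, and keeps $s$
binary cells. At any moment a deterministic reader may be asked whether all
facts in a given set have arrived, and it must answer correctly after at most
$r$ adaptive reads. For $1\le r\le N$, the least possible $s$ lies between
$(r/\mathrm e)2^{N/r}$ and $r(2^{\lceil N/r\rceil}-1)$. With one read, some
update must change $2^{N-1}$ cells. If each new fact changes only one cell, and
the state does not depend on the order of arrival, then asking about all the
facts takes $N$ reads.

A first attempt shows where the difficulty lies. Run each request on a state
that holds exactly the requested facts. No two of these runs can see the same
values in the same cells, because each request would then contain the other.
Counting what a run can see gives $2^N\le2^r\binom sr$, which leads to half of
the stated storage bound. The original proof avoids the factor $2^r$ by
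expanding decision trees into polynomials and comparing dimensions.

The same constant can be reached without that step. The first attempt grants
each set of $r$ cells its own supply of $2^r$ patterns. In fact, all runs that
stay inside a set $K$ of cells must share the $2^{|K|}$ patterns on $K$,
whatever the size of $K$. Averaging this over a random $K$ gives the constant
$\mathrm e$ in one line. Applying it to a single cell shows that one-read
requests need separate cells.

\subsection{Contribution and relation to earlier proofs}

The task, the theorem, and the block cache attaining its upper bounds are
Wu's. The cache has a counterpart in the bounded-union generators studied by
Frein, L\'ev\^eque, and Seb\H{o} (2008). The contribution here is the route to
the lower bounds. Table~\ref{tab:comparison} lists the five auxiliary results
used in the original proof and what takes their place.

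\begin{table}[ht]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.21\linewidth}
>{\raggedright\arraybackslash}p{.39\linewidth}
>{\raggedright\arraybackslash}p{.33\linewidth}@{}}
\toprule
Assertion & Basis in Wu (2026) & Argument given here\\
\midrule
Storage--read curve & Span of bounded-depth trees and independence of
conjunctions (Lemmas D.1, D.2) & Inequality~\eqref{eq:count} for a random set
of cells\\
\addlinespace
One-read endpoint & Classification of one-probe carriers (Lemma C.1) &
Inequality~\eqref{eq:count} for at most one cell\\
\addlinespace
One-change endpoint & Four-cycle locality and coordinate rigidity (Lemma B.1,
Theorem B.2) & The $N$ predecessors of the final state\\
\addlinespace
Binomial inequality & Lemmas D.1 and D.2 & A count of parity tables\\
\bottomrule
\end{tabular}
\caption{The lower bounds of Theorem~\ref{thm:main} and their two proofs.}
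\label{tab:comparison}
\end{table}

The individual devices are established. Pairing each request with its own
content is the usual fooling set for disjointness (Kushilevitz \& Nisan, 1997).
A membership tradeoff of the same form as the first attempt is due to Buhrman,
Miltersen, Radhakrishnan, and Venkatesh (2002). Radhakrishnan, Sen, and
Venkatesh (2002) removed its extra power of two by a dimension argument like
Wu's. Counting the queries resolved by a sampled set of cells is cell sampling
(Siegel, 2004; Panigrahy, Talwar, \& Wieder, 2010). The point observed here is
that independent sampling, applied to the fooling set, gives exactly the
constant obtained from the dimension argument. The one-change step is the
sensitivity bound on decision trees (Buhrman \& de Wolf, 2002), applied to
states that Wu (2026, Theorem~3.2) uses for a different estimate.

\subsection{Scope of the simplification}

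Every assertion of the original theorem is proved under its original
hypotheses, and no cited result enters the proof. One assertion, the binomial
inequality~\eqref{eq:binomial}, needs more than the pattern count. It is a
special case of the Sauer-type bound for recursive teaching dimension, which
Samei, Semukhin, Yang, and Zilles (2012) proved algebraically. Our proof of it
is a counting form, modulo two, of that kind of argument, and we claim no new
method for this step. It comes last, since the curve and both endpoints are
obtained without it.

\section{Evidence, requests, and resource accounting}
\label{sec:model}

Fix $d\ge2$. For $A\subseteq[d]$, the monotone conjunction $h_A$ accepts
$x\in\bits^d$ when $x_i=1$ for all $i\in A$. Let $\mathcal Z$ be the family of
the $N=\binom d{\lfloor d/2\rfloor}$ subsets of $[d]$ of size
$\lfloor d/2\rfloor$, and let $x^Z$ be the instance whose set of zeros is $Z$.
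A history is a finite sequence of negative examples $(x^Z,0)$ with
$Z\in\mathcal Z$, possibly with repetitions. All such examples are truthful
for $h_{[d]}$. The \emph{content} of a history is the set
$U\subseteq\mathcal Z$ of examples occurring in it. For
$S\subseteq\mathcal Z$, the compound request $\None(S)$ asks whether every
conjunction consistent with the history rejects every $x^Z$ with $Z\in S$.

If $Z\in U$, every consistent conjunction rejects $x^Z$. If $Z\notin U$, then
$h_{[d]\setminus Z}$ accepts $x^Z$ and is consistent, because $[d]\setminus Z$
meets every other member of $\mathcal Z$. We may therefore identify
$\mathcal Z$ with $[N]$ and use only the rule
\[
 \None(S)=1\quad\Longleftrightarrow\quad S\subseteq U.
\]

A learner keeps a state in $\bits^s$ and updates it after each example. Nothing
else is retained between operations. Each request has a fixed deterministic
reader, which probes cells without altering them and may choose an address
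using the values already seen. The learner is \emph{exact} if every reader is
correct after every history. We write $r$ for a bound on the reads of one whole
request, and $u$ for the largest Hamming distance between the states before and
after one example. Updates may use any computation and transient workspace.

Histories with equal content may lead to different states. The learner is
\emph{canonical on first presentations} if, for each $U$, all histories that
list the members of $U$ once each lead to the same state. An example is
\emph{fresh} if it has not occurred before.

\section{The resource curve and its endpoints in one proof}
\label{sec:main}

\begin{theorem}[Storage, reads, and changed cells; Wu, 2026]
\label{thm:main}
The following hold for the task of Section~\ref{sec:model}.
\begin{enumerate}
\item An exact learner has $s\ge N$, however many reads it makes. If it makes
at most $r$ adaptive reads per request, then
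\begin{equation}
 \sum_{j=0}^{\min(r,s)}\binom sj\ge2^N.
 \label{eq:binomial}
\end{equation}
For $1\le r\le N$, the least storage $s^*(N,r)$ of such a learner satisfies
\begin{equation}
 \frac r{\mathrm e}\,2^{N/r}\le s^*(N,r)
 \le r\bigl(2^{\lceil N/r\rceil}-1\bigr),
 \label{eq:curve}
\end{equation}
and the ratio of the two bounds is below $2\mathrm e$.
\item If an exact learner makes at most one read per request, some example
changes at least $2^{N-1}$ cells. If an exact learner is canonical on first
presentations and each fresh example changes at most one cell, then
$\None([N])$ takes at least $N$ reads, whatever the value of $s$. Both bounds
are attained, the second for every $s\ge N$.
\item Every partition of $[N]$ into nonempty blocks of sizes $d_1,\ldots,d_r$
gives an exact learner whose state depends only on the content, with at most
$r$ reads per request and
\[
 s=\sum_{\ell=1}^r(2^{d_\ell}-1),\qquad u=\max_\ell2^{d_\ell-1}.
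\]
Its updates use $O(N+\log s)$ transient bits. For balanced blocks, $s$ is at
most the upper bound in~\eqref{eq:curve}, $u=2^{\lceil N/r\rceil-1}$, and
$N\le r\log_2(2u)<N+r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an exact learner. For $S\subseteq[N]$, let $q_S$ be the state reached by
presenting the members of $S$ in increasing order, and let $P_S$ be the set of
cells that request $S$ reads at $q_S$. The empty request always has answer one,
so we may assume $P_\varnothing=\varnothing$. Request $S$ answers one at $q_S$,
and it makes the same run on any state with the same values in $P_S$. Hence
\begin{equation}
 q_U\text{ agrees with }q_S\text{ on }P_S
 \quad\Longrightarrow\quad S\subseteq U.
 \label{eq:run}
\end{equation}
Let $K$ be any set of cells. If $P_S,P_U\subseteq K$ and $q_S,q_U$ agree on
$K$, then~\eqref{eq:run} applies in both directions and $S=U$. Therefore
\begin{equation}
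 \bigl|\{S\subseteq[N]:P_S\subseteq K\}\bigr|\le2^{|K|}.
 \label{eq:count}
\end{equation}

\step{Storage.}
Taking $K=[s]$ gives $s\ge N$. Suppose the read budget is $r$, with
$1\le r\le N$. Put each cell into $K$ independently with probability
$p=r/s\le1$. Each $P_S$ lies in $K$ with probability at least $p^r$, so taking
expectations in~\eqref{eq:count} gives
\[
 2^Np^r\le\mathbb E\,2^{|K|}=(1+p)^s\le\mathrm e^r.
\]
This is $s\ge(r/\mathrm e)2^{N/r}$.

\step{One read.}
By~\eqref{eq:count} with $K=\varnothing$, every nonempty request reads a cell.
By~\eqref{eq:count} with $|K|=1$, no two of them read the same cell, since the
empty request is also counted. A first address is chosen before any value is
seen, so these cells do not depend on the state. Now present example $N$ after
all the others. The $2^{N-1}$ requests containing $N$ change their answers, so
their $2^{N-1}$ cells change.

\step{One change.}
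By canonicality, example $i$ takes $q_{[N]\setminus\{i\}}$ to $q_{[N]}$. These
$N+1$ states are distinct by~\eqref{eq:run}. Thus the $N$ states
$q_{[N]\setminus\{i\}}$ each differ from $q_{[N]}$ in one cell, and in a
different cell for each $i$. By~\eqref{eq:run} with $S=[N]$, each of these $N$
cells belongs to $P_{[N]}$.

\step{Attainment.}
For each nonempty $T$ contained in a block, keep a cell $c_T$ that equals one
exactly when $T\subseteq U$. Let $c_\varnothing$ denote the constant one. A
request $S$ is answered by the product of $c_{S\cap B}$ over the $r$ blocks
$B$. All cells start at zero, and example $i$ performs
\[
 c_T\leftarrow c_{T\setminus\{i\}}\qquad\text{for every stored }T\ni i.
\]
This is correct because $T\subseteq U\cup\{i\}$ exactly when
$T\setminus\{i\}\subseteq U$, and no cell on the right is overwritten. The loop
holds only $T$, $i$, and a bounded number of addresses, which take
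$O(N+\log s)$ bits. In a block of size $d_\ell$ it writes $2^{d_\ell-1}$ cells,
and all of them change when $i$ completes the block. This gives the stated $s$
and $u$.

The largest block of a balanced partition has size $\lceil N/r\rceil$, and
$N/r\le\lceil N/r\rceil<N/r+1$. This gives the rest of part~3, the upper bound
in~\eqref{eq:curve}, and a ratio below
$\mathrm e\,2^{\lceil N/r\rceil-N/r}<2\mathrm e$. A single block attains the
one-read bound. Singleton blocks attain the one-change bound, with any surplus
cells left at zero.

\step{The binomial inequality.}
A \emph{pattern} assigns bits to a set of at most $r$ cells. To each family
$\mathcal F$ of subsets of $[N]$ attach a table that records, for every
pattern, the parity of the number of $U\in\mathcal F$ for which $q_U$ matches
it. Different families $\mathcal F,\mathcal F'$ have different tables. Indeed,
let $S$ be inclusion-maximal in $\mathcal F\mathbin\triangle\mathcal F'$.
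By~\eqref{eq:run}, it is the only member of
$\mathcal F\mathbin\triangle\mathcal F'$ whose state matches the pattern
$q_S|_{P_S}$, so the tables differ there.

On the other hand, a table is determined by its entries at the patterns without
zeros. For if a pattern has a zero in cell $j$, its count is the count with
cell $j$ left unassigned minus the count with a one in cell $j$, and both of
those patterns have fewer zeros. There are
$D=\sum_{j=0}^{\min(r,s)}\binom sj$ patterns without zeros. Thus
$2^{2^N}\le2^D$, which is~\eqref{eq:binomial}.
\end{proof}

\section{Word cells, mean reads, and physical organization}
\label{sec:further}

This section is not needed for Theorem~\ref{thm:main}. The storage step looked
at only one run of each reader and used the cell alphabet only to count
patterns. It therefore extends to larger cells and to a mean read budget.

\begin{proposition}[The curve under a mean read budget]
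\label{prop:mean}
Let an exact learner have $s$ cells with $a\ge2$ values each, and define $P_S$
as above. If $0<\rho\le s$ and the mean of $|P_S|$ over all $S\subseteq[N]$ is
at most $\rho$, then
\[
 s\ge\frac{\rho}{\mathrm e(a-1)}\,2^{N/\rho}.
\]
\end{proposition}

\begin{proof}
Inequality~\eqref{eq:count} holds with $a^{|K|}$ on the right. Sample cells
independently with probability $p=\rho/((a-1)s)\le1$. Since $t\mapsto p^t$ is
convex and nonincreasing,
\[
 2^Np^\rho\le\sum_Sp^{|P_S|}\le\bigl(1+(a-1)p\bigr)^s\le\mathrm e^\rho.
 \qedhere
\]
\end{proof}

With $a=2^w$ and a worst-case budget $\rho=r$, this is the explicit word bound
in Wu (2026, Theorem~4.1).

The original proof also describes the physical organization at each endpoint,
although the theorem does not state it. The one-read step above already gives a
separate cell for each nonempty request. Under the one-change hypotheses, Wu
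shows that there are distinct cells $j_1,\ldots,j_N$ such that $q_U$ is
$q_\varnothing$ with the cells $j_i$, $i\in U$, flipped. The standard
common-neighbor induction for hypercubes recovers this. The states
$q_{\{i\}}$ define the $j_i$. For distinct $i,k\in U$, the states
$q_{U\setminus\{i\}}$ and $q_{U\setminus\{k\}}$ differ in two cells by
induction. They therefore have just two common neighbors, namely
$q_{U\setminus\{i,k\}}$ and the word claimed for $U$. The state $q_U$ is a
common neighbor and is not the first of these.

\section{What the counting argument establishes}

For exact deterministic learners, the capacity bound, the storage--read curve,
and the one-read endpoint are three instances of~\eqref{eq:count}. The
one-change endpoint uses its hypotheses only at the $N$ final insertions, so it
needs no description of the encoding as a whole.

The parity step is kept because~\eqref{eq:count} alone does not
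imply~\eqref{eq:binomial}. On three cells, list the empty set once and the
three pairs two, two, and three times. These eight sets
satisfy~\eqref{eq:count}, while $\sum_{j\le2}\binom3j=7$. We do not know a
direct injection from requests to sets of at most $r$ cells that would make
this step unnecessary.

\section*{References}
\begingroup\small
\setlength{\parskip}{0.25em}

\refentry Buhrman, H., \& de Wolf, R. (2002). Complexity measures and decision
tree complexity: A survey. \emph{Theoretical Computer Science}, 288(1), 21--43.

\refentry Buhrman, H., Miltersen, P. B., Radhakrishnan, J., \& Venkatesh, S.
(2002). Are bitvectors optimal? \emph{SIAM Journal on Computing}, 31(6),
1723--1744.

\refentry Frein, Y., L\'ev\^eque, B., \& Seb\H{o}, A. (2008). Generating all
sets with bounded unions. \emph{Combinatorics, Probability and Computing},
17(5), 641--660.

\refentry Kushilevitz, E., \& Nisan, N. (1997). \emph{Communication
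complexity}. Cambridge University Press.

\refentry Panigrahy, R., Talwar, K., \& Wieder, U. (2010). Lower bounds on near
neighbor search via metric expansion. In \emph{Proceedings of the 51st Annual
IEEE Symposium on Foundations of Computer Science}. arXiv:1005.0418.

\refentry Radhakrishnan, J., Sen, P., \& Venkatesh, S. (2002). The quantum
complexity of set membership. \emph{Algorithmica}, 34(4), 462--479.
arXiv:quant-ph/0007021 (see Theorem~5 for the classical argument).

\refentry Samei, R., Semukhin, P., Yang, B., \& Zilles, S. (2012). Sauer's
bound for a notion of teaching complexity. In \emph{Algorithmic Learning Theory
(ALT 2012)}. Springer.

\refentry Siegel, A. (2004). On universal classes of extremely random
constant-time hash functions. \emph{SIAM Journal on Computing}, 33(3),
505--543.

\refentry Wu, Y. (2026). \emph{Representational acquisition under bounded
resources}. arXiv:2603.21736.

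\endgroup
\end{document}
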